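# Model-Free Attack Recovery from Barrier Values: One Filter for All Lipschitz Systems with a Given Lipschitz Viability Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a controller must know to keep a nonlinear system safe under actuator attacks. Given a compact input set and a compact safe set with Lipschitz boundary, we construct a barrier function and a safety filter that do not depend on the system. The only measurement used by the filter is the barrier value, assumed exact and continuously monitored. For every locally Lipschitz system under bounded measurable attacks, the filter renders the interior of the set forward invariant, without Zeno behavior, if and only if a causal controller that knows the model and the state can keep every solution starting in the interior inside the set. The filter needs no control direction, no bound on the dynamics, no list of attacked actuators and no strict invariance margin. When a strict margin exists, it can be tuned to switch at a bounded rate and to tolerate small continuous measurement errors. We derive consequences for attacks that move between actuators, for sensor attacks and for stabilization. The result concerns the information needed for safety: the hold times of the filter can be extremely short.

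## I. Introduction

### A. Motivation

An attacker who takes over some actuators of a cyber-physical system can drive it out of its safe set. Control barrier functions (CBFs) [2] suggest a defense: watch the barrier, and override the nominal controller when it grows too quickly.

Garg, Sanfelice and Cardenas [1] developed this defense. Since the attacked input is unknown, their detector evaluates a zeroing CBF (ZCBF) condition from finite differences of the barrier value. Their recovery controller needs much more, namely the dynamics, the state, a disturbance bound, and the identity and range of the vulnerable actuators. Each of these may be unreliable during an attack, and [1] leaves simultaneous sensor and actuator attacks open. This raises a question: *is the scalar signal used to detect an attack also enough to recover from it?*

Existing methods need more. The attack-resilient barrier designs of [3], [4] use a model. The model-free design of [5] assumes a sign-definite input gain and unconstrained inputs; see [6] for higher-order systems. The method of [7] requires the singular vectors of the input matrix. Myopic control [8] learns control-affine dynamics from state measurements, with an accuracy governed by regularity bounds. The recent filter of [9] uses the state and known Lipschitz bounds, and requires the barrier condition for every vector field in a learned inclusion. Extremum seeking [10] needs only the value of a Lyapunov function, but provides practical stability. Attacks create a further difficulty for identification, since an attacker who sees a small probing signal can imitate or cancel its effect.

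We answer the question affirmatively, under a condition that is necessary even for a fully informed controller. To our knowledge, this equivalence is new.

Several ingredients have a history. Trying controllers until one passes a test underlies universal and unfalsified adaptive control [11]–[13]. Geometrically growing trials are standard in online search [14]. Increasing effort near a constraint is the principle of funnel control [15]. Kryazhimskii [16] showed that, for known dynamics and compact classes of disturbances, memory can replace disturbance measurements. Quadratic majorants in sample-and-hold control come from [17], [18]. Our boundary condition is that of Cardaliaguet [19]. Inner approximations of Lipschitz sets are studied in [20], and converse barrier theorems in [2], [21], [22].

### B. Contributions

After a failed barrier test, the proposed filter tries constant inputs for geometrically growing times. It evaluates the test *cumulatively*, from the start of the search. A single correct input then compensates for all preceding errors, although the filter never estimates the dynamics or the attack.

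All results below assume locally Lipschitz dynamics and compact input and attack sets.

1. One filter enforces every ZCBF that has suitable quadratic majorants, including every $\mathcal C^{1,1}$ ZCBF with linear rate, from exact barrier values. Near the boundary, its corrections exceed those of a slightly stricter model-based CBF program by at most a second-order term (Theorem 1). Under a strict barrier condition it tolerates small continuous measurement errors (Theorem 2).
2. Every compact Lipschitz set has a barrier function that works for all systems for which the set is a viability domain (Theorem 3 and Lemma 3).
3. With this barrier measured exactly, the filter protects the set if and only if an informed controller can keep the state in it from every interior point (Theorem 4). This is the main result.
4. Under the conditions of Section V-B, the same filter handles moving attacks, a minority of corrupted barrier sensors, robustly solvable problems with arbitrary open safe sets, and stabilization from the value of a control Lyapunov function.

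### C. Organization and Notation

Section II states the problem. Section III presents the filter, and Section IV constructs the barrier. Section V proves the main result and discusses its consequences and limits. Section VI gives a case study, and Section VII concludes.

*Notation:* $|\cdot|$ is the Euclidean norm, $b_+=\max\{b,0\}$, and $\mathbb R_+=[0,\infty)$. The interior of $K$ is $\operatorname{int}K$. A function is $\mathcal C^{1,1}$ if its gradient is locally Lipschitz. Signals are Borel measurable.

## II. Problem Formulation

### A. System Model

Consider

$$
\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\quad w\in\mathcal W. \tag{1}
$$

Here $u$ is the command sent to the actuators, and $w$ collects attack signals and disturbances.

**Assumption 1.** The sets $\mathcal U\subset\mathbb R^m$ and $\mathcal W\subset\mathbb R^{m_w}$ are nonempty and compact. The map $f$ is continuous, and locally Lipschitz in $(x,u)$ uniformly in $w$.

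The designer knows $\mathcal U$, but neither $f$ nor $\mathcal W$.

### B. Attacker Model

The attacker chooses any signal $w:\mathbb R_+\to\mathcal W$. For a hijacked actuator, $f$ uses a component of $w$ in place of the corresponding command. Periods without attack are included, since the attacker may forward that command.

The nominal command $u_{\rm nom}:\mathbb R_+\to\mathcal U$ is also arbitrary. Thus the nominal controller and its sensors may be compromised. Our guarantees hold for all signals, so they cover attackers who know the filter and observe its output.

The benchmark is a controller with full knowledge.

**Definition 1.** An *informed controller* is a map, possibly depending on $f$, $\mathcal W$ and $x(0)$, that assigns to each signal $w$ a right-continuous input $u$, with $u(t)$ depending only on $w|_{[0,t)}$.

This includes locally Lipschitz state feedback and non-Zeno sample-and-hold feedback with arbitrary memory.

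**Definition 2.** A filter *protects* $K$ if, for all $x(0)\in\operatorname{int}K$ and all $w,u_{\rm nom}$, the solution exists on $\mathbb R_+$ and remains in $\operatorname{int}K$, and the filter switches finitely often in each bounded interval.

**Problem 1.** Given $\mathcal U$ and a compact set $K$, find a function $B$ and a causal filter $(B(x),u_{\rm nom})\mapsto u$, both independent of the system. The filter should protect $K$ whenever informed controllers can keep the state in $K$ from every interior point.

### C. Mathematical Preliminaries

Define

$$
G(x,p,u)=\max_{w\in\mathcal W}\langle p,f(x,u,w)\rangle,\qquad
H(x,p)=\min_{u\in\mathcal U}G(x,p,u).
$$

We call $-B(x)$ the *depth* of $x$. Our notion of barrier allows nonsmoothness.

**Definition 3.** Let $\mathcal X$ be compact and $\gamma\in\mathbb R$. A continuous $B:\mathbb R^n\to\mathbb R$ is a *ZCBF with rate $\gamma$ on $\mathcal X$* if there is $\Lambda\ge1$ with the following property. Each $x\in\mathcal X$ of depth $\rho\in(0,1/\Lambda]$ admits a vector $p=p(x)$ such that

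$$
|p|\le\Lambda,\qquad
B(x')\le B(x)+\langle p,x'-x\rangle+\frac{\Lambda}{\rho}|x'-x|^2
\quad\text{for }|x'-x|\le\frac{\rho}{\Lambda}, \tag{2}
$$

$$
H(x,p)\le\gamma\rho. \tag{3}
$$

For $B\in\mathcal C^{1,1}$, condition (2) holds with $p=\nabla B(x)$, and (3) is the usual robust ZCBF condition near the boundary. For systems of the form (1), Assumption 4 of [1] gives (3) with $\gamma=0$. Condition (2) also holds for minima of finitely many $\mathcal C^{1,1}$ functions.

A vector $q$ is a *proximal normal* to $K$ at $z\in K$, written $q\in\mathcal N_K(z)$, if there is $\sigma\ge0$ such that $\langle q,z'-z\rangle\le\sigma|z'-z|^2$ for all $z'\in K$. We call $K$ a *viability domain under attack* if

$$
H(z,q)\le0\qquad\forall z\in K,\ q\in\mathcal N_K(z). \tag{4}
$$

It has a *strict margin* if the right side can be replaced by $-\mu|q|$ for some $\mu>0$.

**Definition 4.** A nonempty compact set $K$ is a *Lipschitz set* if each $z\in K$ admits an open neighborhood $O$, a vector $v$ and $r>0$ such that

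$$
z'+s(v+e)\in K\qquad\forall z'\in K\cap O,\ s\in[0,r],\ |e|\le r.
$$

This is the usual cone description of sets with Lipschitz boundary [23]. It includes convex bodies and smooth domains, and allows both convex and reentrant corners.

## III. Attack Detection and Recovery

Throughout this section, Assumption 1 holds and $B$ is a ZCBF with rate $\gamma$ on $\mathcal X$.

### A. A Cumulative Barrier Test

The first lemma shows that one sufficiently long trial determines an upper bound on the cumulative change of the barrier. Only the majorant at the initial point is used. It therefore does not matter whether earlier trials cross a point of nonsmoothness.

**Lemma 1.** *There are $\rho_*\in(0,1/2]$ and $C\ge1$ such that the following holds. Let $x(0)=\bar x\in\mathcal X$ have depth $\rho\in(0,\rho_*]$, and let $0<\varepsilon\le\rho$ and $0<\tau\le\varepsilon^2$. For all signals $u,w$,*

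$$
B(x(\tau))\le B(\bar x)+\rho/8. \tag{5}
$$

*If also $u(t)=v$ on $[\varepsilon\tau,\tau)$, and $u^\circ\in\mathcal U$ satisfies $|v-u^\circ|\le\varepsilon$, then*

$$
\frac{B(x(\tau))-B(\bar x)}{\tau}\le G(\bar x,p(\bar x),u^\circ)+C\varepsilon. \tag{6}
$$

*Proof.* Let $M,L\ge1$ be a bound and a Lipschitz constant for $f$ on the closed unit neighborhood of $\mathcal X$. Set $\rho_*=1/(16\Lambda M)$ and $p=p(\bar x)$. For $t\le\tau$,

$$
|x(t)-\bar x|\le Mt\le M\rho^2\le\rho/\Lambda.
$$

Since $\tau/\rho\le\varepsilon$, condition (2) gives

$$
B(x(\tau))-B(\bar x)\le\int_0^\tau\langle p,\dot x\rangle\,dt+\Lambda M^2\varepsilon\tau.
$$

The right side is at most $\Lambda M\rho^2(1+M\rho)\le\rho/8$, which proves (5).

Write $g=G(\bar x,p,u^\circ)$, so that $|g|\le\Lambda M$. On $[0,\varepsilon\tau)$ the integrand is at most $g+2\Lambda M$. On $[\varepsilon\tau,\tau)$ it is at most

$$
g+\Lambda L(M\varepsilon^2+\varepsilon)\le g+2\Lambda L\varepsilon.
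$$

Hence (6) holds with $C=\Lambda(2M+2L+M^2)$. ∎

### B. Switching Law for Recovery

Choose any $a\ge0$, any $c\in(0,1/2]$, and a sequence dense in $\mathcal U$. The parameter $a$ is the barrier rate allowed to the nominal controller. The parameter $c$ is the depth below which the filter may intervene.

Let $N(\varepsilon)$ be the least number of initial terms of the sequence that approximate every point of $\mathcal U$ within $\varepsilon$.

The filter reads $y(t)=B(x(t))$ and operates in rounds, starting at $t_0=0$.

**Algorithm 1 (round $k$).** At time $t_k$, set

$$
\rho_k=-y(t_k),\quad \varepsilon=\min\{\rho_k,c\}^2,\quad N=N(\varepsilon),\quad P=\lceil1/\varepsilon\rceil,\quad J=(P+1)N.
$$

List the first $N$ terms of the sequence as $v_1,\dots,v_N$, in order of nondecreasing distance from $u_{\rm nom}(t_k)$. For $0\le j\le J$, define

$$
\tau_j=\varepsilon^{J+2-j},\qquad Q_j=\frac{y(t_k+\tau_j)-y(t_k)}{\tau_j}.
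$$

1. **Detection (trial 0).** Apply $u_{\rm nom}$ on $[t_k,t_k+\tau_0)$. End the round if $\rho_k>c$ or $Q_0\le a\rho_k$.
2. **Recovery (trials $j=1,\dots,J$).** Write $j=\ell N+i$, with $0\le\ell\le P$ and $1\le i\le N$. Apply $v_i$ on $[t_k+\tau_{j-1},t_k+\tau_j)$. End the round if $Q_j\le a\rho_k+\ell\varepsilon$, or if $j=J$.
3. **Guard.** At any moment, end the round if $y$ reaches $-\rho_k/2$.

The next round starts at the ending time $t_{k+1}$.

Step 1 is a finite-difference detector of the kind introduced in [1]. Since the nominal command is retried in every round, the filter need not estimate when an attack ends.

Every round has positive length, and the guard ensures that

$$
y(t)\le-\rho_k/2\quad\text{during round }k,\qquad \rho_{k+1}\ge\rho_k/2. \tag{7}
$$

Let $[0,t^*)$ be the maximal interval on which this closed loop is defined. By (7), $y<0$ there. For a bounded solution, the only possible failure is an accumulation of rounds in finite time. The next lemma shows that this requires the depth to approach zero. It allows measurement errors for later use.

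**Lemma 2.** *For every $r>0$, there are $\underline\tau,\underline\Delta>0$ and $\bar J$ such that each round with $\rho_k\ge r$ has $\tau_0\ge\underline\tau$ and $J\le\bar J$. If, during that round, $x\in\mathcal X$ and $y$ is continuous with $|y-B(x)|\le r/8$, then the round lasts at least $\underline\Delta$.*

*Proof.* We have $\varepsilon\ge\min\{r,c\}^2$, and $N(\cdot)$ is nonincreasing. This gives $\bar J$ and $\underline\tau$. A round not ended by the guard lasts at least $\underline\tau$. If the guard ends it, $B(x)$ has increased by at least $r/4$. This takes a uniformly positive time, because $f$ is bounded and $B$ is uniformly continuous on $\mathcal X$. ∎

### C. Safety Guarantees

**Theorem 1.** *Let Assumption 1 hold, and let $B$ be a ZCBF with rate $\gamma$ on $\mathcal X$. Run Algorithm 1 with $y=B(x)$ and $B(x(0))<0$. Suppose that $x(t)\in\mathcal X$ on $[0,t^*)$, which is automatic if $\{B<0\}\subset\mathcal X$. Then:*

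**(a)** *$t^*=\infty$, and there are finitely many switches in each bounded interval. For every $\lambda>0$ with $\lambda\ge\max\{a,\gamma\}$, there is $\kappa>0$, independent of $w$ and $u_{\rm nom}$, such that*

$$
B(x(t))\le-\kappa e^{-\lambda t}\qquad\forall t\ge0. \tag{8}
$$

**(b)** *If $e^{at}B(x(t))$ is nonincreasing along the unfiltered solution, then $u=u_{\rm nom}$ at all times.*

**(c)** *Let $b<a$. Consider a round with $\rho_k\le\min\{\rho_*,(a-b)/C\}$, and any $u^\circ\in\mathcal U$ with*

$$
G(x(t_k),p(x(t_k)),u^\circ)\le b\rho_k. \tag{9}
$$

*Every recovery input $v$ applied in that round satisfies*

$$
|v-u_{\rm nom}(t_k)|\le|u^\circ-u_{\rm nom}(t_k)|+\rho_k^2.
$$

*Proof.* (a) Put $C_1=C+1$. Choose $0<\bar\rho\le\min\{\rho_*,c\}$ such that

$$
\lambda\bar\rho+C\bar\rho^2\le1,\qquad 2(\lambda+C_1)^2\bar\rho^3\le1.
$$

Consider a round with $\rho_k\le\bar\rho$. Then $\varepsilon=\rho_k^2$, and its length satisfies $\Delta_k\le\tau_J=\rho_k^4$. By (5), the guard is inactive.

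By (3), there is $u^\circ$ with $G(x(t_k),p(x(t_k)),u^\circ)\le\lambda\rho_k$. Choose $i$ with $|v_i-u^\circ|\le\varepsilon$. Let $\ell^*$ be the least nonnegative integer such that

$$
a\rho_k+\ell^*\varepsilon\ge\lambda\rho_k+C\varepsilon.
$$

The right side is at most $1$, so $\ell^*\le P$. Since $a\le\lambda$, minimality gives $a\rho_k+\ell^*\varepsilon\le\lambda\rho_k+C_1\varepsilon$.

Set $j^*=\ell^*N+i$. Because $\tau_{j^*-1}=\varepsilon\tau_{j^*}$, inequality (6) shows that trial $j^*$ passes its test if it is reached. The round therefore ends with a passed test at some $j\le j^*$. The thresholds are nondecreasing in $j$, so

$$
\rho_{k+1}\ge\rho_k(1-\xi_k),\qquad \xi_k=(\lambda+C_1\rho_k)\Delta_k. \tag{10}
$$

The choice of $\bar\rho$ gives $\xi_k\le1/2$ and $2\xi_k^2/\rho_k\le\Delta_k$. Using $(1-\xi)^{-1}\le1+\xi+2\xi^2$ for $0\le\xi\le1/2$, we obtain

$$
\frac1{\rho_{k+1}}\le\frac1{\rho_k}+\left(\frac{\lambda}{\rho_k}+C_1+1\right)\Delta_k.
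$$

Thus $R_k=1/\rho_k+(C_1+1)/\lambda$ satisfies $R_{k+1}\le e^{\lambda\Delta_k}R_k$.

If instead $\rho_k>\bar\rho$, then (7) gives $R_{k+1}\le2/\bar\rho+(C_1+1)/\lambda$. Let $\bar R$ be the maximum of this constant and $R_0$. Induction gives $R_k\le\bar R e^{\lambda t_k}$ for every $k$. With (7), this proves (8) on $[0,t^*)$, with $\kappa=1/(2\bar R)$.

The depths are therefore bounded away from zero on bounded time intervals. By Lemma 2, each such interval contains finitely many rounds and trials. Since the solution is bounded, $t^*=\infty$.

(b) As long as the nominal command has been used, a completed trial 0 gives

$$
Q_0\le\rho_k\frac{1-e^{-a\tau_0}}{\tau_0}\le a\rho_k.
$$

By induction, no round enters Step 2.

(c) If $\rho_k>c$, no recovery input is applied. Otherwise choose $i$ with $|v_i-u^\circ|\le\rho_k^2$. If trial $i$ is reached, (6) gives $Q_i\le b\rho_k+C\rho_k^2\le a\rho_k$. Hence only $v_1,\dots,v_i$ can be applied. Their ordering proves the claim. ∎

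If $\gamma>0$ and $a\le\gamma$, part (a) recovers the model-based exponent $\gamma$. For part (c), constraint (9) is feasible when $\gamma\le b<a$. Minimizing $|u^\circ-u_{\rm nom}|^2$ subject to (9) is the robust CBF program, which is a quadratic program for control-affine systems with additive attacks and polyhedral $\mathcal U$. If $c$ is small enough, the comparison in (c) covers every intervention.

Theorem 1 allows switching to accelerate as $t\to\infty$. A strict barrier condition removes this possibility.

**Theorem 2.** *Let Assumption 1 hold. Let $B$ be a ZCBF with rate $\gamma<0$ on $\mathcal X\supset\{B<0\}$, and choose $a=0$. For each initial state with $B(x(0))<0$, there are $r,\eta>0$ such that the following holds. For all $w,u_{\rm nom}$ and every continuous measurement $y$ with $|y-B(x)|\le\eta$, the solution is complete and $B(x(t))\le-r/8$ for all $t\ge0$. The number of switches per unit time is uniformly bounded.*

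*Proof.* Set

$$
r=\min\{-B(x(0)),\,c,\,\rho_*/2,\,|\gamma|/(4C)\}.
$$

Take $\underline\tau$ from Lemma 2 for the depth $r/2$, and let $\eta=\min\{r/16,\ |\gamma|r\underline\tau/8\}$. We show that the measured depths satisfy $\rho_k\ge r/2$. This holds initially, and (7) gives the induction step when $\rho_k>r$.

Suppose that $r/2\le\rho_k\le r$. The true depth $\rho$ lies in $[7\rho_k/8,9\rho_k/8]$, so Lemma 1 applies with $\varepsilon=\rho_k^2$. By (5), $y$ increases by at most $\rho/8+2\eta<\rho_k/2$. The guard is therefore inactive.

Choose $v_i$ within $\varepsilon$ of a minimizer in (3). If trial $i$ is reached, then

$$
Q_i\le\gamma\rho+C\rho_k^2+\frac{2\eta}{\underline\tau}
\le\left(-\frac78+\frac14+\frac12\right)|\gamma|\rho_k<0.
$$

The round ends with a passed test of threshold zero, so $\rho_{k+1}\ge\rho_k$. This completes the induction.

Now (7) gives $B(x)\le-r/4+\eta\le-r/8$, and Lemma 2 gives the remaining claims. ∎

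**Remark 1.** The first hold time $\tau_0$ is exponentially small in $J$. For $B\in\mathcal C^{1,1}$, Theorem 1(a) also holds with a polynomial schedule. Let each round with $\rho_k\le c$ last $\varepsilon^2$, subject to the guard, and divide it into $\lceil J/\varepsilon\rceil$ equal periods. Keep trial $j$ while the difference quotient over the last period meets its threshold, and otherwise advance to $\min\{j+1,J\}$.

Since $\nabla B(x)$ changes by $O(\varepsilon^2)$ during the round, trial $j^*$ is never abandoned, after enlarging $C$ if necessary. At most $J$ periods fail, and they occupy at most a fraction $\varepsilon$ of the round. Thus (10) holds with a larger $C_1$, and the rest of the proof is unchanged. With $N(\varepsilon)=O(\varepsilon^{-m})$, the period is at least a constant times $\rho_k^{2m+8}$.

## IV. Barrier Functions Independent of the System

Theorem 1 requires a ZCBF. We now obtain one from the geometry of $K$ alone.

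**Definition 5.** A continuous function $B$ is *adapted to* a compact set $K$ if $\{B<0\}=\operatorname{int}K$ and there is $\Lambda\ge1$ with the following property. Each $x$ of depth $\rho\in(0,1/\Lambda]$ admits $p$ satisfying (2), together with $z\in K$ and $q\in\mathcal N_K(z)$ such that

$$
|x-z|+|p-q|\le\Lambda\rho,\qquad |q|\ge1/\Lambda. \tag{11}
$$

**Lemma 3.** *Let $B$ be adapted to $K$. For every system satisfying Assumption 1 and (4), $B$ is a ZCBF on $K$ with some rate. If the margin is strict, the rate can be taken negative.*

*Proof.* Let $M,L$ be a bound and a Lipschitz constant for $f$ on $K$. Then

$$
H(x,p)\le H(z,q)+L|p||x-z|+M|p-q|
\le H(z,q)+(L\Lambda^2+M\Lambda)\rho.
$$

This proves the first claim. With a strict margin, $H(z,q)\le-\mu/\Lambda$, so $H(x,p)\le-\rho$ at all sufficiently small depths. ∎

The construction moves $K$ inward along a vector field, provided by the following standard fact.

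**Lemma 4.** *For a Lipschitz set $K$, there are a smooth compactly supported vector field $\nu$ and numbers $r,s_0>0$ such that*

$$
z+s(\nu(z)+e)\in K\qquad\forall z\in K,\ s\in[0,s_0],\ |e|\le r. \tag{12}
$$

*Proof.* Cover $K$ by finitely many neighborhoods $O_i$ from Definition 4, with vectors $v_i$ and a common $r$. Choose smooth $\varphi_i\ge0$, compactly supported in $O_i$, with $\sum_i\varphi_i=1$ on $K$. Set $\nu=\sum_i\varphi_iv_i$.

Take $s_0\le r$ so that $s_0(\max_i|v_i|+r)$ is smaller than the distance from each $\operatorname{supp}\varphi_i$ to the complement of $O_i$. Starting at $z$, add the vectors $s\varphi_i(z)(v_i+e)$ one at a time. Every intermediate point belongs to each $O_i$ with $\varphi_i(z)>0$. Hence every addition preserves membership in $K$. ∎

**Theorem 3.**

**(a)** *Every Lipschitz set has a globally Lipschitz adapted function.*

**(b)** *Suppose that $K=\{x:h_i(x)\le0,\ i=1,\dots,l\}$ is nonempty and compact, $h_i\in\mathcal C^{1,1}$, and the active gradients are linearly independent at every point of $K$. Then $K$ is a Lipschitz set, and*

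$$
B(x)=\min\left\{0,\ \inf_{s>0}\left[-s+\frac4s\sum_{i=1}^l(h_i(x)+s)_+^2\right]\right\} \tag{13}
$$

*is adapted to $K$. If $l=1$, so is $h_1$ itself.*

*Proof.* (a) Take $\nu,r,s_0$ from Lemma 4. Let $A\ge1$ bound $|\nu|$ and $\|D\nu\|$, and decrease $s_0$ so that $s_0A\le1/2$. Define

$$
\Phi_{z,s}(x)=-s+\frac{4}{r^2s}|x-z-s\nu(z)|^2,\qquad
B(x)=\inf_{z\in K,\ 0<s\le s_0}\min\{0,\Phi_{z,s}(x)\}.
$$

If $\Phi_{z,s}(x)<0$, then $|x-z-s\nu(z)|<rs/2$ and $|\nabla\Phi_{z,s}(x)|<4/r$. Thus each truncated function, and hence $B$, is $(4/r)$-Lipschitz.

Let $d(x)$ be the distance to $\mathbb R^n\setminus K$. By (12),

$$
\Phi_{z,s}(x)<0\quad\Longrightarrow\quad d(x)\ge rs/2. \tag{14}
$$

Conversely, let $d(x)>0$ and $s=\min\{s_0,d(x)/A\}$. The contraction $z\mapsto x-s\nu(z)$ has a fixed point within distance $d(x)$ of $x$. That point belongs to $K$, so

$$
B(x)\le-\min\{s_0,d(x)/A\}. \tag{15}
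$$

It follows that $\{B<0\}=\operatorname{int}K$.

Now let $\rho=-B(x)>0$ be small. Pairs with $\Phi_{z,s}(x)\le-\rho/2$ have $s\ge\rho/2$, so the infimum is attained at some $(z,s)$. By (14) and (15),

$$
\rho\le s\le2A\rho/r<s_0.
$$

Set $p=\nabla\Phi_{z,s}(x)$. The quadratic function $\Phi_{z,s}$ majorizes $B$ and agrees with it at $x$. Since $s\ge\rho$ and $|p|<4/r$, condition (2) follows.

The smooth function $z'\mapsto\Phi_{z',s}(x)$ attains its minimum over $K$ at $z$. Its gradient there is $-q$, where

$$
q=(I+sD\nu(z))^\top p.
$$

Taylor's theorem gives $q\in\mathcal N_K(z)$. Moreover, $|x-z|\le(A+r/2)s$ and $|p-q|\le sA|p|$, and both are $O(\rho)$.

Finally, stationarity in $s$ gives

$$
-\langle p,\nu(z)\rangle=1+\frac4{r^2s^2}|x-z-s\nu(z)|^2\ge1.
$$

Hence $|q|\ge|p|/2\ge1/(2A)$. This proves (11).

(b) At a boundary point, choose $v$ with $\langle\nabla h_i,v\rangle<0$ for every active $i$. This verifies Definition 4. Independence also gives $\operatorname{int}K=\{\max_i h_i<0\}$.

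As in (a), expression (13) is Lipschitz in $(h_1,\dots,h_l)$. Put $d=-\max_i h_i(x)$. The bracket in (13) can be negative only if $s<2d$. If $d>0$, it equals $-d$ at $s=d$. Thus $\{B<0\}=\operatorname{int}K$, and at depth $\rho>0$ the infimum is attained with $\rho\le s\le2\rho$.

Define

$$
\theta_i=\frac8s(h_i(x)+s)_+,\qquad p=\sum_i\theta_i\nabla h_i(x).
$$

Negativity of the bracket gives $\theta_i\le4$, and stationarity in $s$ gives $\sum_i\theta_i\ge1$. The inequality $(b+\delta)_+^2\le b_+^2+2b_+\delta+\delta^2$ yields

$$
B(x')\le B(x)+\sum_i\theta_i\big(h_i(x')-h_i(x)\big)+\frac4s\sum_i\big(h_i(x')-h_i(x)\big)^2.
$$

Since $h_i\in\mathcal C^{1,1}$, this proves (2).

By the inverse function theorem, finitely many bi-Lipschitz charts cover the boundary of $K$, each mapping onto a cube centered at zero. In each chart, the constraints active at its center are coordinates with uniformly independent gradients. The other constraints are negative and bounded away from zero.

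For small $\rho$, the point $x$ belongs to one of these charts. Every constraint with $\theta_i>0$ is a coordinate there, because $|h_i(x)|<s\le2\rho$. Set these coordinates to zero. This gives $z\in K$ with $|z-x|=O(\rho)$.

Let $q=\sum_i\theta_i\nabla h_i(z)$. The function $\sum_i\theta_ih_i$ is nonpositive on $K$ and vanishes at $z$, so $q\in\mathcal N_K(z)$. Also $|p-q|=O(\rho)$. Uniform independence and $\sum_i\theta_i\ge1$ bound $|q|$ away from zero. This proves (11).

For $B=h_1$, use the same $z$, with $p=\nabla h_1(x)$ and $q=\nabla h_1(z)$. ∎

Evaluating the barrier in (a) generally requires the state or a dedicated sensor. In (b), the constraint values suffice. For a single smooth constraint, the filter can be connected directly to the constraint sensor, without knowledge of $h_1$ or of the state dimension.

## V. Necessary and Sufficient Conditions for Recovery

### A. Main Result

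The necessity of (4) is classical in differential games [19]. We include a proof for the controllers of Definition 1.

**Lemma 5.** *Let Assumption 1 hold, let $K$ be compact, and let $T>0$. Suppose that, from each point of a dense subset of $K$, some informed controller keeps the state in $K$ on $[0,T]$ for every $w$. Then (4) holds.*

*Proof.* Suppose that $q\in\mathcal N_K(z)$, $|q|=1$ and $H(z,q)>\mu>0$. Fix a point $x_0$ of the dense subset and its controller. We construct an attack such that

$$
\langle q,f(z,u(t),w(t))\rangle>\mu \tag{16}
$$

on $[0,T)$.

Order by extension the signals that satisfy (16) on intervals $[0,T')$ with $T'\le T$. The union of a chain is the union of a countable subchain, and is therefore measurable. By Zorn's lemma there is a maximal element.

If $T'<T$, causality determines $u(T')$. Choose $w_1$ with $\langle q,f(z,u(T'),w_1)\rangle>\mu$, and continue the attack with this constant value. Right continuity of $u$ preserves (16) on a longer interval, contradicting maximality. Hence $T'=T$.

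Let $\delta=|x_0-z|$, and let $M,L$ be a bound and a Lipschitz constant for $f$ on $K$. Since $|x(t)-z|\le\delta+Mt$, inequality (16) and the proximal normal inequality give

$$
-\delta+\mu t-Lt(\delta+Mt)\le\langle q,x(t)-z\rangle\le\sigma(\delta+Mt)^2.
$$

Letting $x_0\to z$ yields $\mu t\le(LM+\sigma M^2)t^2$ on $(0,T)$. This is false for small $t$. ∎

**Theorem 4.** *Let $K$ be a Lipschitz set, and let $B$ be adapted to $K$, as provided by Theorem 3. Fix $\mathcal U$ and any parameters in Algorithm 1. For every system satisfying Assumption 1, the following are equivalent.*

**(i)** *For some $T>0$ and every $x(0)\in\operatorname{int}K$, an informed controller keeps the state in $K$ on $[0,T]$ against all attacks.*

**(ii)** *$K$ is a viability domain under attack, that is, (4) holds.*

**(iii)** *Algorithm 1, with the exact measurement $y=B(x)$, protects $K$.*

*If $f(x,u,w)=f_1(x,u)+f_2(x,w)$, they are also equivalent to:*

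**(iv)** *For some $T>0$, every $x(0)\in\operatorname{int}K$ and every constant attack, some input signal keeps the state in $K$ on $[0,T]$.*

*Proof.* By (12), $\operatorname{int}K$ is dense in $K$. Thus Lemma 5 shows that (i) implies (ii). Lemma 3 and Theorem 1(a), with $\mathcal X=K$, show that (ii) implies (iii). With a constant nominal command, the filter in (iii) is an informed controller. Hence (iii) implies (i) and (iv).

Finally, assume the additive form and (iv), and suppose that (4) fails. Choose $z,q,\mu$ as in the proof of Lemma 5. A constant attack maximizing $\langle q,f_2(z,w)\rangle$ satisfies (16) for every input signal. The last paragraph of that proof then gives a contradiction. ∎

This solves Problem 1 for Lipschitz sets. Control-affine systems with hijacked actuators and additive disturbances have the additive form. For them, even advance knowledge of the entire attack does not enlarge the class of systems that can be kept in $K$ from every interior point.

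### B. Moving Attacks, Sensor Attacks and Other Objectives

In the next two corollaries, $K$, $B$ and the filter are as in Theorem 4.

**Corollary 1 (moving attacks).** *Let each system $f_\vartheta$ in a family satisfy Assumption 1 and (4). The filter protects $K$ for $\dot x=f_{\vartheta(t)}(x,u,w)$, provided that the unknown signal $\vartheta$ changes finitely often in each bounded interval.*

*Proof.* By (7), the state remains in $K$ on $[0,t^*)$. If $t^*<\infty$, then $\vartheta$ is constant on $[t_k,t^*)$ for some $k$. The filter carries no memory between rounds, so Theorem 4 applied from $t_k$ gives a contradiction. ∎

The index $\vartheta$ may describe which actuators are hijacked. Each pattern must be defensible separately, but no input needs to be safe for all patterns at once.

Taking $\vartheta=w$ shows that $\max_w\min_u\langle q,f\rangle\le0$ suffices against piecewise-constant attacks with locally finitely many changes. Both orders of optimization appear in [1]. The min–max order is the exact condition for arbitrary measurable attacks.

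**Corollary 2 (sensor attacks).** *Suppose that $n_s$ sensors report $B(x)$ exactly, except for at most $n_a$ whose reports are arbitrary. If $n_s\ge2n_a+1$, the filter driven by their median protects $K$ for every system satisfying Assumption 1 and (4). If $n_s\le2n_a$, no deterministic filter using only these sensors has this property for $K=\mathcal U=[-1,1]$.*

*Proof.* In the first case, the median equals $B(x)$.

In the second, split the sensors into two groups of size at most $n_a$. Consider $\dot x_\pm=\frac12\pm u$, with $x_\pm(0)=0$. Both systems satisfy (4). Let one group report $B(x_+)$ and the other $B(x_-)$. These reports are admissible for either system, and produce the same input. Since $x_+(t)+x_-(t)=t$, one of the systems leaves $K$. ∎

The majority requirement is familiar from secure estimation [24]. Here it is needed only for the barrier value, and all other sensors may be compromised.

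The next result covers safe sets that are neither Lipschitz nor viable. The barrier then depends on the system, but the filter does not.

**Corollary 3 (arbitrary safe sets).** *Let Assumption 1 hold, let $S$ be open, and let $\mu>0$. Consider $\dot x=f(x,u,w)+d$, with $|d|\le\mu$ treated as part of the attack. Suppose that informed controllers keep all solutions from a nonempty set $X_0$ in one compact subset of $S$. Then there is $B$ with $X_0\subset\{B<0\}\subset S$ to which Theorems 1 and 2 apply for system (1).*

*Proof.* Let $D\subset S$ be the closure of the set of states reached under these controllers. From each reached state, the continuation of the corresponding controller keeps the state in $D$. Lemma 5, applied to the enlarged system, gives $H(z,q)\le-\mu|q|$ for $q\in\mathcal N_D(z)$.

Let $L\ge1$ be a Lipschitz constant for $f$ on the unit neighborhood of $D$. Choose $0<\delta\le\min\{1,\mu/(2L)\}$ so that the $\delta$-neighborhood of $D$ lies in $S$. Set $B(x)=\operatorname{dist}(x,D)^2-\delta^2$.

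At depth $\rho\in(0,\delta^2/2]$, take a nearest point $z\in D$ and let $p=2(x-z)$. Then $p\in\mathcal N_D(z)$ and $|p|\ge\delta$. The majorant $|x'-z|^2-\delta^2$ gives (2), and

$$
H(x,p)\le(-\mu+L\delta)|p|\le-\frac{\mu\delta}{2}\rho.
$$

Thus $B$ is a ZCBF with negative rate on the compact set $\{B\le0\}$. ∎

The filter can also return a system to an operating point. A function $V$ is *locally semiconcave* if, locally, $V-\Lambda|x|^2$ is concave for some $\Lambda$. This is a standard regularity class for control Lyapunov functions [25].

**Corollary 4 (stabilization).** *Let Assumption 1 hold. Let $V\ge0$ be continuous, have compact sublevel sets, and be locally semiconcave on $\{V>0\}$. Suppose that $\lambda>0$ is known and that, whenever $V(x)>0$, some supergradient $p$ satisfies $H(x,p)\le-\lambda V(x)$. For any $\phi_0>V(x(0))$, Algorithm 1 driven by $y=V(x)-\phi_0e^{-\lambda t}$ gives a complete non-Zeno solution with*

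$$
V(x(t))<\phi_0e^{-\lambda t}\qquad\forall t\ge0.
$$

*Proof.* Append the state $\phi$, with $\dot\phi=-\lambda\phi$, and put $B=V-\phi$. By (7), the inequality holds on $[0,t^*)$. If $t^*<\infty$, the augmented state remains in the compact set

$$
\mathcal X=\{(x,\phi):V(x)\le\phi,\ \phi_0e^{-\lambda t^*}\le\phi\le\phi_0\}.
$$

At small depths in $\mathcal X$, $V$ is bounded away from zero. Semiconcavity therefore gives (2) with the vector $(p,-1)$. The augmented Hamiltonian is $H(x,p)+\lambda\phi\le-\lambda B$. Theorem 1(a) now gives $t^*=\infty$, a contradiction. Since each round has finitely many trials, the solution is non-Zeno. ∎

### C. Limits of the Result

**Example 1 (a viability domain must be supplied).** Let $K=[-1,1]^2$, $\mathcal U=[-1,1]$, and

$$
\dot x_1=-x_1,\qquad \dot x_2=g_1(x_1)u\pm g_2(x_1),\qquad x(0)=(1/2,0).
$$

Choose smooth $g_1,g_2\ge0$ so that $g_1(x_1(t))$ is supported in $(0,1)$ with integral $3/4$, and $g_2(x_1(t))$ is supported in $(1,2)$ with integral $3/2$.

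The input $u=\mp1$ keeps $|x_2|\le3/4$. However, the systems are indistinguishable until $t=1$, when one requires $x_2\le-1/2$ and the other $x_2\ge1/2$. Thus safety from one initial state cannot replace condition (i), even with full state measurements.

**Example 2 (boundary regularity cannot be dropped).** Let

$$
K=\{0\le x_1\le1,\ |x_2|\le x_1^2\},\qquad \mathcal U=\{0,1\},
$$

with $f(x,0)=(0,x_1)$ and $f(x,1)=(-1,-2x_1)$. Condition (i) holds: use $u=0$ to reach the upper boundary, $u=1$ to follow it to the origin, and $u=0$ thereafter.

In the interior, $g=x_1^2-x_2$ satisfies $0<g<2x_1^2$. It is constant when $u=1$, and $\frac d{dt}\sqrt g<-1/(2\sqrt2)$ when $u=0$. The total time with $u=1$ is at most one. Hence no solution remains in the interior forever, and no filter protects $K$.

**Example 3 (no fixed reaction time suffices).** For $\dot x=Mu$ and $\mathcal U=\{-1,1\}$, the set $[-1,1]$ is a viability domain for every $M>0$. A controller starting at zero that holds its first input for a predetermined time $\tau$ fails when $M>1/\tau$. Some event-triggered mechanism, such as the guard, is therefore needed when no speed bound is known.

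## VI. Case Study

We apply Theorem 4 analytically to the vertical channel of the quadrotor in [1], with its attitude held level, as on a vertical guide. If motor $\vartheta$ is hijacked, the altitude error $e=z-5$ obeys

$$
m_q\ddot e=\sum_{i\ne\vartheta}\sigma_iu_i+w-9.8\,m_q-k_t\dot e,
\qquad |u_i|,|w|\le27.7.
$$

The values in [1] are $m_q=4.493$, $k_t=1$ and $\sigma_i=1$. We allow any unknown $m_q\in(0,4.493]$, $k_t\ge0$, $\sigma_i\in\{-1,1\}$ and $\vartheta\in\{1,2,3,4\}$. Let

$$
K=\{|e|\le4.98,\ |e+2\dot e|\le4.98\}.
$$

This parallelogram enforces the altitude bound $z\ge0.02$ of [1]. Its interior contains the vehicle at rest at the initial altitude $z=0.2$.

On the faces $e=\pm4.98$, we have $\pm\dot e\le0$ for every input. On the face $e+2\dot e=-4.98$, we have $-4.98\le\dot e\le0$. Full upward thrust from the three remaining motors gives, for every attack,

$$
\ddot e\ge\frac{55.4}{4.493}-9.8>2.53,\qquad \dot e+2\ddot e>0.
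$$

Full downward thrust gives the opposite inequality on the opposite face. These two faces are disjoint, so one input satisfies both active constraints at each corner. Hence (4) holds.

By Theorems 3 and 4, Algorithm 1 with barrier (13) protects $K$ for every parameter choice above. By Corollary 1, the attacker may also move between motors, finitely often in each bounded interval.

At $(e,\dot e)=(-4.98,0)$, the Hamiltonian of the ground constraint is exactly zero. Thus even this simple example uses the zero-margin case of Theorem 4.

## VII. Conclusion

For locally Lipschitz systems and compact Lipschitz viability domains, exact barrier values contain all the information needed for attack recovery. One filter protects the domain for every system that an informed controller can keep in it from all interior states, without identifying the dynamics or the attack.

The guarantee relies on continuous monitoring and arbitrarily fast switching. Under a strict margin the switching rate is bounded and measurement errors are tolerated, but the bounds proved here are far from practical values. Reducing these requirements for structured systems, and determining what remains possible with actuator delay, are natural next questions.
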